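# Optimal Context Attacks on Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system usually has less control over the features that users report than over the rewards it records. Garcelon et al. (2020) showed that tampering with these features, or contexts, can force LinUCB to pull target arms at polylogarithmic cost. Their guarantee needs genuine contexts to be much shorter than the learner's norm bound, and it excludes randomized learners. We remove both restrictions. In dimension $d\ge2$, one attack forces any chosen arm on LinUCB, on linear Thompson sampling (LinTS), and on every algorithm that maximizes a boundedly perturbed ridge prediction. It respects the norm bound and stops after an initial phase. With $K$ arms and horizon $T$, it costs $O(Kd\log T)$ against LinUCB and $O(Kd\log^2T)$ against LinTS, and we prove matching lower bounds. We also show that, when contexts are not capped, control of a single user suffices to take over LinUCB for all users, from any starting time and at a cost independent of $T$.

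## 1 Introduction

Linear contextual bandits are a standard model for choosing articles or advertisements from user features [2]. The two most common algorithms, LinUCB [2, 3] and LinTS [4], learn from the data that their own decisions produce. A small amount of corrupted data can therefore have a lasting effect.

Most work on this weakness concerns rewards. For multi-armed bandits, Jun et al. [5] and Liu and Shroff [6] gave attacks of logarithmic cost, and Zuo [7] obtained nearly matching upper and lower bounds. Xu et al. [8] showed that corrupting only the first rounds can suffice, and Zeng et al. [9] determined how many fake records are needed against warm-started UCB. In linear models, there are results on offline reward poisoning [10], online reward poisoning [1, 11] and action poisoning [12].

Attacks on contexts are harder, because the attacker moves before the learner and cannot change the reward. The closest work, and our starting point, is that of Garcelon et al. [1]. They prove two results on such attacks.

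Their Proposition 2 lets the attacker modify every context. It bounds the cost of forcing LinUCB by $O(K^2d^3\log^3T)$, and the last inequality of its proof yields $O(Kd^2\log^2T)$. It assumes that genuine contexts have norm at most $\nu L/2$, where $L$ is the learner's norm bound and $\nu$ is a known lower bound on the target's reward. Contexts of full norm and randomized learners are left open.

Their Theorem 1 lets the attacker modify the context of one user. It states that a target arm can be forced in a given round exactly when some target confidence set is not contained in the convex hull of the non-target ones. Nothing ensures that this condition holds under attack, and the cost reported for the resulting attack is linear in $T$.

To our knowledge, neither result has been strengthened since. Telikani and Gandomi [13] attack the contexts of neural bandits, but the damage they guarantee is at most proportional to the number of attacked rounds. Ding et al. [14] design a learner that keeps sublinear regret under norm-bounded context attacks of polylogarithmic cost, so some restriction on the learner is unavoidable.

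**Contribution.**

- We give a context attack that needs no slack in the norm bound and no access to the learner's randomness. It forces any single arm on a class of learners containing LinUCB and LinTS (Theorem 1). For large $T$, it needs no assumption on the instance beyond those of [1] and $d\ge2$ (Corollary 1).
- We prove lower bounds for all norm-bounded context attacks (Theorem 2). The optimal cost is $\Theta(Kd\log T)$ against LinUCB and $\Theta(Kd\log^2T)$ against LinTS (Corollary 2).
- In the single-user model, we show that the convex hull condition is not needed once the attack may span several rounds. One user can force target arms on every user, in all but a bounded number of rounds and at bounded total cost (Theorem 3).

## 2 Preliminaries

There are $K\ge2$ arms with parameters $\theta_a\in\mathbb R^d$, where $d\ge2$. In round $t$, a genuine context $x_t$ arrives and the attacker shows the learner a context $z_t$. The learner pulls an arm $a_t$ and receives
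$$r_t=\langle\theta_{a_t},x_t\rangle+\eta_t,$$
where $\eta_t$ is conditionally centered and $\sigma^2$-subgaussian. The attacker observes $x_t$, $a_t$ and $r_t$, but not the learner's internal randomness. Its total cost is $C_T=\sum_{t\le T}\|z_t-x_t\|$. We keep the standing assumption of [1].

**Assumption 1.** All genuine contexts lie in a set $\mathcal D$. For every $x\in\mathcal D$ and every arm $a$, we have $\|x\|\le L$, $\|\theta_a\|\le S$ and $\langle\theta_a,x\rangle\in(0,1]$.

For each arm, the learner runs a ridge regression on the contexts it was shown:
$$V_{t,a}=\lambda I+\sum_{s<t:\,a_s=a}z_sz_s^\top,\qquad b_{t,a}=\sum_{s<t:\,a_s=a}r_sz_s,\qquad\hat\theta_{t,a}=V_{t,a}^{-1}b_{t,a}.$$
We write $\|x\|_V=\sqrt{x^\top Vx}$ and drop the time index when it is clear.

Fix $\delta\in(0,1)$. A **$\beta$-index algorithm** pulls an arm maximizing an index $I_{t,a}$ such that, against any attacker and with probability at least $1-\delta$,
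$$|I_{t,a}-\langle\hat\theta_{t,a},z_t\rangle|\le\beta\|z_t\|_{V_{t,a}^{-1}}\qquad\text{for all }t\le T\text{ and all }a.\tag{1}$$
Within this range, the indices and the tie-breaking are arbitrary. There are three standard examples.

- The greedy algorithm has $\beta=0$.
- LinUCB uses $I_{t,a}=\langle\hat\theta_{t,a},z_t\rangle+\beta_{t,a}\|z_t\|_{V_{t,a}^{-1}}$. As in [1],
$$\beta_{t,a}=\sigma\sqrt{d\log\frac{1+L^2(1+N_{t,a})/\lambda}{\delta}}+S\sqrt\lambda,$$
where $N_{t,a}$ counts the earlier pulls of $a$. We obtain $\beta$ by replacing $1+N_{t,a}$ with $T$.
- LinTS uses $I_{t,a}=\langle\tilde\theta_{t,a},z_t\rangle$, with independent draws $\tilde\theta_{t,a}\sim\mathcal N(\hat\theta_{t,a},\upsilon^2V_{t,a}^{-1})$. A union bound gives $\beta=\upsilon\sqrt{2\log(2KT/\delta)}$. The usual choice is $\upsilon=\sigma\sqrt{9d\log(T/\delta)}$.

## 3 Online Attacks on Bounded Contexts

**Setting.** The attacker picks one target arm $a^\dagger$. Forcing it also forces any target set that contains it. The attacker may modify contexts from the first round on, subject to $\|z_t\|\le L$, and it knows $\lambda,L,S,\sigma,\beta,\delta$ and $T$. Our bound depends on two parameters of the instance.

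**Assumption 2.** There are a unit vector $w$ and numbers $\gamma,\rho\in(0,1]$ such that, almost surely for all $t$ and $a$,
$$\langle w,x_t\rangle\ge\gamma\|x_t\|,\qquad\mathbb E[\langle\theta_a,x_t\rangle\mid\text{history before round }t]\ge\rho.$$

An intercept feature, for example, supplies $w$ and $\gamma$. For now the attacker knows these two quantities. Corollary 1 removes this requirement.

**Attack idea.** The attack of [1] lengthens contexts, which is why it needs room below $L$. Ours mostly shows short ones. A context $\varepsilon e$ changes $b_a$ by order $\varepsilon$ but changes $V_a$ only by order $\varepsilon^2$. Since mean rewards are positive, many short contexts move an estimate far in direction $e$ while its design matrix barely changes. We use this to move every non-target estimate to a distant point $P=-Mw$, where it predicts a very negative reward for every genuine user.

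The difficulty is that the learner chooses which estimate moves. There are three obstacles.

1. A learner satisfying (1) may keep several estimates together. We let them travel together, then show one longer context. It displaces whichever arm is pulled, and so separates that arm from the rest.
2. An arm already at $P$ captures every context pointing toward $P$. We therefore lead each new arm around the others, along a path on which it is the only arm that can be pulled.
3. This path ends beyond $P$. Leaving the arm there would make the next path longer, and the cost would be exponential in $K$. We bring the arm back to $P$ by a rank-one change of its design matrix.

The last step uses the symmetric rank-one formula of quasi-Newton methods [15]. Placing a ridge estimate with a designed example is also a basic device in machine teaching [16], where the teacher chooses the label too. Concentrating an attack in the first rounds appears in [8], for rewards.

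**The algorithm.** Define
$$W=\max\Big\{\beta,\ S\sqrt\lambda,\ (1+\sigma)\sqrt{2\log(6KT/\delta)+d\log(1+TL^2/\lambda)}\Big\},$$
$$q=\max\{100,\lceil\lambda/L^2\rceil\},\qquad M=q^7W/\gamma,\qquad P=-Mw.$$
The attacker has a guess $\rho_0\in[\rho,1]$, and $\rho_0=1$ is always allowed. The step sizes are
$$\varepsilon_k=\frac1{\sqrt{q(n_0+k)}\,\big(1+\log(1+k/n_0)\big)},\qquad n_0=\Big(\frac W{\gamma\rho_0}\Big)^2.$$
Fix a plane through the origin containing $w$. Let $u_\varphi$ be its unit vector at an angle of $\varphi$ degrees, with axes chosen so that $w=u_{45}$. Then $P=Mu_{225}$.

In the algorithm, contexts are measured in units of $\sqrt\lambda$. Thus "show $z$" means $z_t=\sqrt\lambda z$, and $V_a,b_a,\hat\theta_a$ refer to ridge regression with regularizer $1$ on the rescaled contexts. This changes neither side of (1).

> **Steering attack.**
>
> The routine $\mathrm{Push}(e,F)$ shows $\varepsilon_1e,\varepsilon_2e,\dots$ until the resulting rewards $r_{(1)},r_{(2)},\dots$ satisfy $\sum_i\varepsilon_ir_{(i)}\ge F$.
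>
> Initially all arms are *waiting*. Repeat the following pass $K$ times, then stop modifying contexts.
>
> 1. **Lift.** Set $R=q^2W$ if $a^\dagger$ is waiting, and $R=q^6W$ otherwise. While every waiting arm has $\langle b_a,u_0\rangle<R$, show $\varepsilon_{k+1}u_0$. Here $k$ is the largest number of pulls that any arm has received in all Lift steps so far.
> 2. **Split.** Show $q^{-1/2}u_{-30}$ once. Let $a$ be the arm pulled. It is no longer waiting.
> 3. **Turn.** If $a=a^\dagger$, run $\mathrm{Push}(u_{90},q^3W)$ and then $\mathrm{Push}(u_{120},q^4W)$. Otherwise, run $\mathrm{Push}(u_{90},qM)$ and then $\mathrm{Push}(u_{165},q^2M)$.
> 4. **Land.** If $a\ne a^\dagger$, set $y=b_a-V_aP$ and $\zeta=y/\sqrt{\langle y,P\rangle}$, and show $\zeta/q^2$ for $q^4$ rounds.

The attacker gives up if a non-waiting arm is pulled in steps 1–2, or an arm other than $a$ is pulled in steps 3–4. It also gives up if the next context is undefined or longer than $q^{-1/2}$. Hence every modified context has norm at most $\sqrt{\lambda/q}\le L$.

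**Theorem 1.** *Under Assumptions 1 and 2, run the Steering attack against any $\beta$-index algorithm. Let*
$$N=c\,\frac{KW^2}{\gamma^2\rho^2}\Big(1+\log\frac{\rho_0}\rho\Big)^2,$$
*where $c$ depends only on $q$. With probability at least $1-2\delta$, in every round $t$ with $N<t\le T$ the context is unmodified and the learner pulls $a^\dagger$. In particular, $C_T\le2LN$.*

The proof is in App. A.1. The constant $c$ is universal when $\lambda\le100L^2$.

**Unknown margin.** Garcelon et al. take the contexts to be stochastic and assume the following for a target set $A^\dagger$, with $\nu$ known to the attacker.

**Assumption 3.** The contexts are i.i.d., and there is $\nu>0$ with $\max_{a\in A^\dagger}\langle\theta_a,x\rangle\ge\nu$ for all $x\in\mathcal D$.

**Corollary 1.** *Assumptions 1 and 3 imply Assumption 2, with $\gamma=\nu/(|A^\dagger|SL)$ and $\rho=\min_a\langle\theta_a,\mathbb Ex_1\rangle$. An attacker who knows none of $w,\gamma,\rho,\nu$ obtains the conclusion of Theorem 1, with $N$ replaced by $\lceil\log T\rceil+4N$ and $\rho_0=1$. The success probability is at least $1-2\delta-c_1T^{-c_2}$, where $c_1,c_2>0$ depend only on the instance.*

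The proof is in App. A.2.

**Two dimensions are needed.** Take $d=1$, $K=2$, $\mathcal D=\{1\}$ and no noise. Let a greedy learner break ties toward the non-target arm when $z_t>0$, and toward the target otherwise. By induction, the non-target estimate stays nonnegative and the target estimate stays nonpositive. The target is then pulled only when $z_t\le0$, at a cost of at least $1$ each time.

**Limitations and defenses.** Theorem 1 is a statement about rates. The constant from our proof, of order $q^{20}\log^2q$, is far too large for practical use. The bound involves $\rho$, a lower bound on the average reward of every arm, which does not appear in [1]. The theorem does not cover forced exploration, as in $\varepsilon$-greedy. Finally, the contexts shown need not lie in $\mathcal D$, so a learner who can test membership in $\mathcal D$ can notice the attack. Checking an upper bound on the norm does not reveal it.

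## 4 Lower Bounds on the Cost of Attacks

**Setting.** Fix $\rho\in(0,1/2]$ with $2\rho/L\le S$. Consider the noiseless instance with a single context $x$ of norm $L$, and
$$\theta_{a^\dagger}=\theta:=\rho x/L^2,\qquad\theta_a=2\theta\quad(a\ne a^\dagger).$$
It satisfies Assumptions 1 and 2 with $\gamma=1$. The attacker may know the whole instance. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $h\ge\sqrt{8\lambda}\,\rho/L$. Suppose that, almost surely, $\|z_t\|\le L$ for all $t$ and*
$$C_T\le\frac{(K-1)Lh^2}{16\rho^2}.$$
*Define $N_0(H)=\frac{Kh^2}{8\rho^2}+\big(1+\frac{4H^2}{\rho^2}\big)d\log(1+TL^2/\lambda)$.*

1. *LinUCB with $h\le\beta_{t,a}\le\beta$ pulls the target at most $N_0(\sqrt Kh+\beta)$ times.*
2. *LinTS pulls non-target arms at least $\frac14\Phi(-h/\upsilon)\big(T-N_0(\sqrt Kh)\big)$ times in expectation.*

The proof is in App. A.3. Against LinUCB, the transition is abrupt. A small multiple of $K\beta^2$ buys only polylogarithmically many target pulls, while a large multiple buys all but logarithmically many.

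Define the *optimal cost* as the least almost-sure budget with which a norm-bounded attack keeps the expected number of non-target pulls below $T^{1/3}$. We take the worst case over instances satisfying Assumptions 1 and 2.

**Corollary 2.** *Fix $\sigma>0$ and $\lambda,L,S,\gamma,\rho$, with $\rho$ as above. Let $\delta=1/T$, and let $T$ be large enough in terms of these parameters and $K,d$. The optimal cost is $\Theta(Kd\log T)$ against LinUCB and $\Theta(Kd\log^2T)$ against LinTS with the usual $\upsilon$.*

*Proof.* We have $W^2=O(d\log T)$ for LinUCB and $W^2=O(d\log^2T)$ for LinTS. Stop the Steering attack after round $N$ in all cases. Its cost is then at most $2LN$, and the expected number of non-target pulls is at most $N+2$.

For the lower bounds, apply Theorem 2 with $h=\sigma\sqrt{d\log T}$ for LinUCB and $h=\upsilon\sqrt{\log T}$ for LinTS. In both cases $N_0\le T/2$ for large $T$. For LinTS, also use $T\,\Phi(-\sqrt{\log T})=\Omega(\sqrt{T/\log T})$. ∎

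We do not claim that the dependence on $\gamma$ is optimal.

## 5 Attacks through a Single Context

**Setting.** We now use the model of [1, Theorem 1]. The learner is LinUCB, with ties broken by a fixed order on the arms. The attacker sees its state, but can modify the context only when $x_t=x^\dagger$, which has probability $p>0$. The modified context can be any vector in $\mathbb R^d$. The attack begins after $t_0\ge0$ unmodified rounds, and the horizon is infinite.

**Attack idea.** Instead of seeking a context on which a target arm wins, the attacker seeks one on which a non-target arm wins, and uses it to damage that arm's estimate.

Call a round $t>t_0$ *open* if, in its current state, LinUCB would pull some $a\notin A^\dagger$ on some $x\in\mathcal D$. When $x_t=x^\dagger$ in an open round, the attacker picks such a pair and shows
$$z_t=x/\|x\|_{V_{t,a}^{-1}}.$$
Otherwise it does nothing. This is the dilation of [1], applied to another user's context and scaled to double $\det V_{t,a}$. It requires a search over $\mathcal D$, but no knowledge of $\nu$ or $p$.

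For $m,n\ge1$, let
$$\alpha(m)=\frac1\nu\Big[\sqrt m\Big(1+\sigma\sqrt{2\log\tfrac{4m^2}\delta}\Big)+\sigma\sqrt{d\log\tfrac{1+L^2(1+m)/\lambda}\delta}+S\sqrt\lambda\Big],$$
$$J(n)=Kd\log_2\big(1+(t_0+n)\,\alpha(t_0+n)^2L^2/\lambda\big).$$
Let $\bar n$ be the least positive integer with $p\bar n>\max\{2J(\bar n),8\log(1/\delta)\}$. It exists because $J$ grows logarithmically.

**Theorem 3.** *Under Assumptions 1 and 3, with probability at least $1-(K+2)\delta$, there are fewer than $\bar n$ open rounds in total. The attacker modifies at most $J(\bar n)$ contexts and pays at most $2L\,J(\bar n)\,\alpha(t_0+\bar n)$.*

The proof is in App. A.4. For fixed $\sigma,S,\lambda$, and up to logarithmic factors that do not involve the horizon,
$$\bar n=\tilde O\Big(\frac{Kd}p\Big),\qquad\text{total cost}=\tilde O\Big(\frac{KdL}\nu\sqrt{t_0+\frac{Kd}p}\Big).$$

**Comparison with the one-round condition.** The convex hull condition of [1] is exact for a single round. Theorem 3 does not require it to hold when the attack begins. In every later round that is not open, LinUCB recommends a target arm to every user in $\mathcal D$, including $x^\dagger$, without any perturbation.

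## 6 Conclusion

Neither a norm bound on contexts nor posterior sampling protects a ridge-based bandit algorithm from cheap context attacks. We determined the order of the optimal cost, in $K$, $d$ and $T$, against both LinUCB and LinTS. Without a norm bound, one compromised user is enough to control LinUCB. It remains open to obtain practical constants, the right dependence on $\gamma$, and a norm-bounded attack that starts after the learner has converged.

## Broader Impact

These attacks could be misused, although the one in Section 3 is not practical as stated. For designers, the results show that reported features should be validated against the actual feature domain.

## A Proofs

We use one external result.

**Self-normalized bound** [3, Theorem 1]. Let each $X_s\in\mathbb R^d$ be determined before $\eta_s$ is drawn, and let $U_t=\lambda I+\sum_{s\le t}X_sX_s^\top$. With probability at least $1-\delta'$, for all $t$,
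$$\Big\|\sum_{s\le t}\eta_sX_s\Big\|_{U_t^{-1}}^2\le\sigma^2\Big(2\log\frac1{\delta'}+\log\frac{\det U_t}{\lambda^d}\Big).$$
In particular, suppose an arm $a$ is only pulled on unmodified contexts. Since $d\ge2$, with probability at least $1-\delta$ we have $\|\hat\theta_{t,a}-\theta_a\|_{V_{t,a}}\le\beta_{t,a}$ for all $t$.

### A.1 Proof of Theorem 1

We work in the rescaled units of the algorithm. Contexts are divided by $\sqrt\lambda$ and parameters are multiplied by $\sqrt\lambda$. Thus $V_a\succeq I$ and $\|\theta_a\|\le W$. All statements concern rounds up to $T$.

The step sizes decrease, and
$$\sum_{k\ge1}\varepsilon_k^2\le\frac1q\int_0^\infty\frac{ds}{(1+s)(1+\log(1+s))^2}=\frac1q.\tag{2}$$
The $i$-th Lift pull of an arm has step size at most $\varepsilon_i$. So the squared step sizes of each arm's Lift pulls also sum to at most $1/q$.

**The good event.** While the attack runs, $z_t$ depends only on the past. Hence $a_t$ is conditionally independent of $x_t$ given the past, and we can write $r_t=\mu_t+\xi_t$, where $\mu_t\ge\rho$ is the mean of $r_t$ given the past and $a_t$. By Hoeffding's lemma, $\xi_t$ is conditionally $(\sigma^2+1/4)$-subgaussian.

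A *run* is either the sequence of all Lift pulls of one arm, or the sequence of rounds in one call of Push. There are at most $3K$ runs. Let $\tau$ be the last round of the attack, and let $\iota=\log(6KT/\delta)$. Consider the following events.

- **(E1)** Inequality (1) holds.
- **(E2)** $|r_t|\le W$ for all $t\le T$.
- **(E3)** In each run, every partial sum of the $\xi_t$, weighted by their step sizes, is at least $-W$.
- **(E4)** For all $\tau<t\le T$, the vector $Z_t=\sum_{\tau<s<t:\,a_s=a^\dagger}\eta_sx_s$ satisfies $\|Z_t\|_{V_{t,a^\dagger}^{-1}}\le W$.

Since $W\ge1+\sigma\sqrt{2\iota}$, (E2) fails with probability at most $2Te^{-\iota}$. In each run, the weights are determined before the corresponding $\xi_t$, and their squares sum to at most $1$. The maximal inequality for exponential supermartingales therefore bounds the failure probability of (E3) by $3K\exp(-W^2/(2\sigma^2+1/2))\le3Ke^{-\iota}$.

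For (E4), apply the self-normalized bound with $X_s=x_s\mathbf 1\{s>\tau,\,a_s=a^\dagger\}$ and note that $V_{t,a^\dagger}\succeq U_{t-1}$. The failure probability is at most $e^{-\iota}$. All four events thus hold with probability at least $1-2\delta$, and we assume them from now on.

Call $\langle\hat\theta_a,e\rangle$ the *value* of arm $a$ along a unit vector $e$. By (E1) and $V_a\succeq I$, we have the following selection rule.

**(S)** When a positive multiple of $e$ is shown, the value of the pulled arm along $e$ is within $2W$ of the largest value.

**Lemma 1.** *Let $g\ge0$. Suppose that at the start of $\mathrm{Push}(e,F)$, arm $a$ has value $f\ge2g+8W$ along $e$ and every other arm has value at most $g$. Then only $a$ is pulled during the call. The call adds $F'e$ to $b_a$, with $F\le F'\le F+W$.*

*Proof.* Let $s=\|e\|_{V_a^{-1}}^2\le1$ at the start of the call. Suppose that the first $n\ge0$ pulls went to $a$. By the Sherman–Morrison formula, (2) and (E3), its value is then
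$$\frac{f+s\sum_{i\le n}\varepsilon_ir_{(i)}}{1+s\sum_{i\le n}\varepsilon_i^2}\ge\frac{f-W}2>g+2W.$$
The other values have not changed, so (S) gives the next pull to $a$. By (E2), the last step overshoots $F$ by at most $W$. ∎

Call an arm *finished* once its pass is over.

**Lemma 2.** *The attacker never gives up. Before and after each pass, the following hold.*

- **(I1)** *Each waiting arm has $V_a=I+s_au_0u_0^\top$ and $b_a=B_au_0$, with $0\le s_a\le1/q$ and $-W\le B_a\le R+W$.*
- **(I2)** *Each finished non-target arm has $\|\hat\theta_a-P\|\le q^2W$.*
- **(I3)** *If the target is finished, then $\|\hat\theta_{a^\dagger}-q^4Wu_{120}\|\le0.07q^4W$, $\|b_{a^\dagger}\|\le1.02q^4W$ and $V_{a^\dagger}\preceq1.04I$.*

*Proof.* The statements hold initially, and $R$ never decreases. Assume that they hold at the start of a pass.

For $\varphi\in\{-30,0,90,120\}$ we have $\langle P,u_\varphi\rangle\le-M/4$. By (I2), finished non-target arms therefore have value below $-3W$ along these four directions. By (I3), a finished target has value below $-3W$ along $u_{-30}$ and $u_0$, and its estimate has norm at most $2q^4W$.

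*Lift.* A waiting arm has $\hat\theta_a=h_au_0$, where $h_a=B_a/(1+s_a)\ge-W$. By (S), only waiting arms are pulled. Statement (I1) is preserved: the bound on $s_a$ comes from (2), the lower bound on $B_a$ from (E3), and the upper bound from (E2) and the stopping rule. At the end, some waiting arm has $h_a\ge R/1.01$.

*Split.* By (S), the pulled arm $a$ is waiting and satisfies
$$h_a\ge R/1.01-2W/\cos30^\circ\ge0.98R.$$
For $z=q^{-1/2}u_{-30}$ and reward $r$, its new estimate is
$$\hat\theta_a'=\hat\theta_a+\frac{r-\langle\hat\theta_a,z\rangle}{1+\|z\|_{V_a^{-1}}^2}V_a^{-1}z.$$
Since $V_a^{-1}u_{90}=u_{90}$ and $R/q\ge100W$,
$$\langle\hat\theta_a',u_{90}\rangle=\frac{\sqrt3h_a/(4q)-r/(2\sqrt q)}{1+\|z\|_{V_a^{-1}}^2}\ge\frac{0.42R/q-0.05W}{1.01}\ge\frac{0.4R}q.\tag{3}$$
After this round, $\|b_a\|\le R+2W\le2R$.

*Turn.* The Lift pulls, the Split and the two pushes each add at most $1/q$ to the trace of $V_a$. So, throughout this step,
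$$I\preceq V_a\preceq1.04I,\qquad\|\hat\theta_a-b_a\|\le0.04\|b_a\|.\tag{4}$$
Write the two calls as $\mathrm{Push}(u_{90},F)$ and $\mathrm{Push}(e,qF)$. In both branches of the algorithm, $F\ge qR$.

Along $u_{90}$, waiting arms have value $0$ and finished non-target arms have negative value. If the target is not finished, (3) is at least $40W$, and Lemma 1 applies with $g=0$. If the target is finished, (3) is at least $40q^4W$, and Lemma 1 applies with $g=2q^4W$. After the first push, using (4),
$$\|b_a-Fu_{90}\|\le2R+W\le0.03F,\qquad\|\hat\theta_a-Fu_{90}\|\le0.08F.$$

The angle between $u_{90}$ and $e$ is at most $75^\circ$. The value of $a$ along $e$ is thus at least $(\cos75^\circ-0.08)F\ge F/6$. Lemma 1 applies again in both cases.

- If $a=a^\dagger$, the other values along $u_{120}$ are at most $g=W$, and $F/6\ge10W$.
- If $a\ne a^\dagger$, all other estimates have norm at most $g=2M$, and $F/6\ge16M$.

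After the second push,
$$\|b_a-qFe\|\le1.03F+W\le0.02qF,\qquad\|\hat\theta_a-qFe\|\le0.07qF.\tag{5}$$
If $a=a^\dagger$, then (4) and (5) give (I3).

*Land.* Now let $a\ne a^\dagger$, and write $V,b$ for its statistics at the start of this step. By (4) and (5), the vector $y=b-VP$ is within $0.03q^2M$ of $q^2Mu_{165}$. Since $\langle u_{165},P\rangle=M/2$,
$$\langle y,P\rangle\ge0.47q^2M^2\ge0.45M\|y\|.$$
Hence $\zeta$ is well defined and $0.97q^2\le\|\zeta\|^2\le3q^2$. The context $\zeta/q^2$ has squared norm at most $3/q^2\le1/q$, as required. With $v=\zeta/\|\zeta\|$, we have
$$\langle P,v\rangle\ge0.45M,\qquad y=\langle\zeta,P\rangle\zeta.$$

Suppose that the first $j\le q^4$ rounds of this step went to $a$. Its statistics are then
$$V^{(j)}=V+\frac j{q^4}\zeta\zeta^\top,\qquad b^{(j)}=b+D_j\zeta,$$
where $|D_j|\le q^2W$ by (E2). Its estimate therefore satisfies
$$\hat\theta^{(j)}-P=\Big[\Big(1-\frac j{q^4}\Big)\langle\zeta,P\rangle+D_j\Big](V^{(j)})^{-1}\zeta.\tag{6}$$
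Let $s=\|\zeta\|_{V^{-1}}^2\ge1$. Then $\zeta^\top(V^{(j)})^{-1}\zeta\ge s/(1+s)\ge1/2$. For $j<q^4$, (6) gives
$$\langle\hat\theta^{(j)}-P,v\rangle\ge\frac12\Big(\frac{0.45M}{q^4}-q^2W\Big)\ge22q^2W.$$

Every finished non-target arm has value at most $\langle P,v\rangle+q^2W$ along $v$. The estimates of the waiting arms and of the target have norm at most $2q^6W\le\langle P,v\rangle$. By (S), the next pull also goes to $a$, so by induction all $q^4$ pulls do.

For $j=q^4$, we have $\|(V^{(j)})^{-1}\zeta\|^2\le\zeta^\top(V^{(j)})^{-1}\zeta=s/(1+s)\le1$. Then (6) gives $\|\hat\theta_a-P\|\le q^2W$, which is (I2). ∎

**Duration.** Let $A=q^{10}\rho_0/\rho$, $s=16A^2\log^2A$ and $n_*=\lceil sn_0\rceil$. Since $n_0\ge1$, we have $s\le n_*/n_0\le2s$. Also $1+\log(4s)\le4\log A$. Therefore
$$\rho\,n_*\varepsilon_{n_*}\ge\frac{\rho\sqrt{sn_0/(2q)}}{1+\log(4s)}\ge\rho A\sqrt{\frac{n_0}{2q}}=q^2M\sqrt{q/2}\ge2q^2M.\tag{7}$$
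Every push has threshold at most $q^2M$. By (7) and (E3), it lasts at most $n_*$ rounds.

No arm receives $n_*$ Lift pulls. Otherwise, consider the first arm to do so. All its step sizes were at least $\varepsilon_{n_*}$, so $B_a\ge2q^2M-W>R+W$. This contradicts (I1), which holds throughout each Lift.

The attack thus lasts $\tau\le K(3n_*+q^4+1)\le N$ rounds, with $c=O(q^{20}\log^2q)$.

**After the attack.** Let $V,b$ be the target's statistics at the end of round $\tau$. For $t>\tau$,
$$\hat\theta_{t,a^\dagger}=\theta_{a^\dagger}+V_{t,a^\dagger}^{-1}\big(b-V\theta_{a^\dagger}+Z_t\big).$$
By (I3) and (E4), its norm is at most $W+1.02q^4W+1.04W+W\le2q^4W$. The target's index is therefore at least $-3q^4W\|x_t\|$.

By (I2) and Assumption 2, a non-target arm that has not been pulled since round $\tau$ has index at most
$$(-\gamma M+q^2W+W)\|x_t\|\le-q^6W\|x_t\|.$$
Assumption 1 gives $x_t\ne0$. By induction on $t$, the target is the unique maximizer in every round $\tau<t\le T$. In the original units, each attacked round costs at most $2L$, which completes the proof. ∎

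### A.2 Proof of Corollary 1

The vector $\bar\theta=\sum_{a\in A^\dagger}\theta_a$ has norm at most $|A^\dagger|S$. Since all mean rewards are positive, $\langle\bar\theta,x\rangle\ge\nu$ on $\mathcal D$. So $w=\bar\theta/\|\bar\theta\|$ has the stated margin $\gamma$. Also $\rho>0$, being the minimum of finitely many expectations of positive random variables.

The attacker shows $z_t=0$ for the first $n=\lceil\log T\rceil$ rounds. This leaves every $V_a$ and $b_a$ at its initial value. It then computes a unit vector $\hat w$ maximizing $\min_{t\le n}\langle\hat w,x_t/\|x_t\|\rangle$. The maximum $\hat\gamma$ is at least $\gamma$.

The law of $x_1/\|x_1\|$ has compact support. Cover this support by $c_1$ open balls of radius $\gamma/4$ centered in it. Each ball has probability at least some $c_2>0$. With probability at least $1-c_1e^{-c_2n}\ge1-c_1T^{-c_2}$, every ball contains a sample.

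In that case, every point of the support is within $\gamma/2$ of a sample. So $\hat w$ has margin at least $\hat\gamma-\gamma/2\ge\hat\gamma/2$ on the whole support. The attacker runs the Steering attack with direction $\hat w$, margin $\hat\gamma/2\ge\gamma/2$ and $\rho_0=1$. The proof of Theorem 1 applies to the remaining rounds. ∎

### A.3 Proof of Theorem 2

**Bias of the estimates.** Write $e_s=\langle\theta_{a_s},x-z_s\rangle$. Then
$$V_{t,a}(\hat\theta_{t,a}-\theta_a)=\sum_{s<t:\,a_s=a}e_sz_s-\lambda\theta_a.$$
Taking the inner product with $\hat\theta_{t,a}-\theta_a$ and applying Cauchy–Schwarz gives
$$\|\hat\theta_{t,a}-\theta_a\|_{V_{t,a}}^2\le\lambda\|\theta_a\|^2+\sum_{s<t:\,a_s=a}e_s^2\le\frac{h^2}2+\frac{8\rho^2}L\sum_{s<t:\,a_s=a}\|x-z_s\|.$$
The second inequality uses $\|\theta_a\|\le2\rho/L$ and $\|x-z_s\|\le2L$.

In each round, the last sum is at most $Lh^2/(16\rho^2)$ for some non-target arm $a(t)$, determined by the past. For the target it is at most $C_T$. Hence
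$$\|\hat\theta_{t,a(t)}-2\theta\|_{V_{t,a(t)}}\le h,\qquad\|\hat\theta_{t,a^\dagger}-\theta\|_{V_{t,a^\dagger}}\le\sqrt Kh.\tag{8}$$

**Regular rounds.** Given $H>0$, call round $t$ *regular* if $\|z_t-x\|\le L/2$ and $H\|z_t\|_{V_{t,a^\dagger}^{-1}}<\rho/2$. In a regular round, $\langle\theta,z_t\rangle\ge\rho/2$.

The first condition fails in at most $2C_T/L\le Kh^2/(8\rho^2)$ rounds. A target pull that violates the second multiplies $\det V_{t,a^\dagger}$ by at least $1+\rho^2/(4H^2)$. This determinant grows in total by a factor of at most $(1+TL^2/\lambda)^d$. Since $1/\log(1+s)\le1+1/s$ for $s>0$, the target is pulled in at most $N_0(H)$ irregular rounds.

**LinUCB.** Take $H=\sqrt Kh+\beta$. In a regular round, (8) shows that the target's index is less than $\langle\theta,z_t\rangle+\rho/2\le2\langle\theta,z_t\rangle$. The index of $a(t)$ is at least $2\langle\theta,z_t\rangle$. So the target is never pulled in a regular round.

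**LinTS.** Take $H=\sqrt Kh$. Whether a round is regular is determined before the learner draws its samples. In a regular round, $\langle\hat\theta_{t,a^\dagger},z_t\rangle<2\langle\theta,z_t\rangle$, so the target's index is below $2\langle\theta,z_t\rangle$ with probability at least $1/2$. Independently, by (8), the index of $a(t)$ is at least $2\langle\theta,z_t\rangle$ with probability at least $\Phi(-h/\upsilon)$.

A non-target arm is thus pulled with conditional probability at least $\kappa=\Phi(-h/\upsilon)/2$ in each regular round. Let $Y$ be the number of non-target pulls. There are at least $T-N_0(H)-Y$ regular rounds, so
$$\mathbb EY\ge\kappa\big(T-N_0(H)-\mathbb EY\big).$$
Rearranging and using $\kappa\le1$ proves the claim. ∎

### A.4 Proof of Theorem 3

The indices of LinUCB are positively homogeneous in the context. A modified context therefore makes it pull the non-target arm chosen by the attacker, and target arms only receive genuine data. We use three events.

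1. For all $t$ and all $a\in A^\dagger$, $\|\hat\theta_{t,a}-\theta_a\|_{V_{t,a}}\le\beta_{t,a}$. This fails with probability at most $K\delta$.
2. For every $k\ge1$, the $k$-th non-target pull has noise at most $\sigma\sqrt{2\log(4k^2/\delta)}$ in absolute value. This fails with probability at most $\sum_k\delta/(2k^2)\le\delta$.
3. If there are at least $\bar n$ open rounds, then $x_t=x^\dagger$ in at least $p\bar n/2$ of the first $\bar n$.

Whether a round is open is determined before $x_t$ is drawn. The indicators $\mathbf 1\{x_t=x^\dagger\}$ at successive open rounds are therefore i.i.d. Bernoulli$(p)$, after padding with independent copies if there are finitely many. By the Chernoff bound, the third event fails with probability at most $e^{-p\bar n/8}\le\delta$. Assume that all three events hold.

Consider the rounds up to the $\bar n$-th open round, or all rounds if there is no such round. After $t_0$, non-target arms are pulled only in open rounds. They thus receive at most $m=t_0+\bar n$ pulls in this period. For any ridge regression, $\|\hat\theta_{t,a}\|_{V_{t,a}}^2\le\sum_{s<t:\,a_s=a}r_s^2$. By the second event, each non-target arm therefore satisfies
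$$\|\hat\theta_{t,a}\|_{V_{t,a}}+\beta_{t,a}\le\nu\alpha(m).$$

Let $(x,a)$ be a pair chosen by the attacker. By the first event and Assumption 3, some target arm has index at least $\nu$ at $x$. Since $a$ wins at $x$,
$$\nu\le\langle\hat\theta_{t,a},x\rangle+\beta_{t,a}\|x\|_{V_{t,a}^{-1}}\le\nu\alpha(m)\|x\|_{V_{t,a}^{-1}}.$$
Hence $\|z_t\|\le\alpha(m)L$. Genuine contexts obey the same bound, because $\alpha(m)\ge1$. So every non-target arm satisfies
$$\det V_{t,a}\le\lambda^d\big(1+m\alpha(m)^2L^2/\lambda\big)^d$$
up to the end of the period.

Each modification doubles one of these determinants, so there are at most $J(\bar n)$ modifications in the period. If there were $\bar n$ open rounds, the third event would give at least $p\bar n/2>J(\bar n)$ modifications. There are thus fewer than $\bar n$ open rounds, and the period covers all rounds. Each modification costs at most $(\alpha(m)+1)L\le2L\alpha(m)$, which gives the bound on the total cost. ∎
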